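\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\W}{\mathbb W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\hx}{\hat x}
\newcommand{\ddiv}{\operatorname{div}}
\newcommand{\ggrad}{\operatorname{grad}}
\newcommand{\supp}{\operatorname{supp}}

\title{Inverse elastic scattering problems with energy flux data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

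\begin{abstract}
The energy that an elastic wave carries to infinity in a given direction is a weighted sum of a compressional and a shear intensity. The known uniqueness results for phaseless elastic far field data use the two intensities separately. We ask what their sum determines in the plane, when a known point source is placed at a point $z$. The answer depends on the ratio $\ka>1$ of the wave speeds. For the source problem we use one point source of one strength. The flux density on a band of frequencies determines all integrable sources supported in an open set $K$ if and only if $K-z$ is disjoint from its images under multiplication by $-1$, $\ka$ and $-\ka$. In particular, the separation from the autocorrelation that is customary in holography is not needed. At one frequency and for convex $K$, the flux density determines both phased far field patterns if and only if $K-z$ is disjoint from its dilation by $\min\{2,\ka\}$. For rigid bodies there is no such obstruction. Three strengths at one frequency determine every Lipschitz body, for any position of $z$ outside it and with no reference body. One strength is enough under a condition on the phase origin of the plane waves. Finally, we prove a stability estimate for sources and give a convergent phase retrieval scheme.

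\medskip\noindent{\bf Keywords:} Elastic scattering, energy flux, phaseless data, uniqueness, phase retrieval.

\medskip\noindent{\bf AMS subject classifications:} 35R30, 35P25, 74J25, 42B10
\end{abstract}

\section{Introduction}
Inverse elastic scattering aims to identify forces and defects in a solid from the waves that they emit or scatter. For phased data the uniqueness theory is classical; see \cite{HH} for rigid bodies and \cite{CK} for the acoustic background. If only intensities are recorded, the position of the object is lost. The usual remedies are to superpose plane waves \cite{XZZ1}, to add a reference ball \cite{DLL,XZZ2,ZG}, or to add a point source \cite{JLZ}.

For elastic waves the point source technique is due to Ji and Liu \cite{JL}. They determine a source from the moduli of its compressional and shear far field patterns, with two or three strengths of the point source. They obtain similar results for a rigid body after adding an artificial one. Their reason for studying these data is that the outward energy flux is easy to measure. However, the flux in a direction $\hx$ does not give the two moduli. It is proportional to the single number
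\[
k_p^2|w_p^\infty(\hx)|^2+k_s^2|w_s^\infty(\hx)|^2 ,
\]
where $w_p^\infty$ and $w_s^\infty$ are the two far field patterns. An energy detector thus loses the type of the wave as well as its phase. This leads to the question of this paper: \emph{does the flux density itself determine the source or the body?} We have not found this question in the literature.

One real function now has to determine two complex ones. This is possible because the two waves have different speeds, so that a single point source produces two holograms of the object at different scales. Separating holograms by their carriers goes back to Leith and Upatnieks \cite{LU}, and two optical wavelengths have been recorded in one hologram with two reference beams \cite{Kuhn}. The closest mathematical results that we know are scalar. Novikov and Sivkin \cite{NS}, see also \cite{HNS}, recover a function $v$ from one modulus $|\hat v+\hat w|$ when the distance from the known background $w$ to the domain of $v$ exceeds the diameter of that domain. This condition separates the cross terms from the autocorrelation of $v$. Novikov and Xu \cite{NX} show that it cannot be dropped for general backgrounds. For one-sided supports there are classical methods of complex analysis \cite{KST}, and in the Fresnel regime one intensity suffices \cite{Mar}.

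We prove three uniqueness theorems. Theorem \ref{band} characterizes the open sets $K$ in which sources are determined by the multi-frequency flux density of one experiment. The autocorrelation plays no role in the condition, and the point source may lie in the convex hull of $K$. This appears to be new even for the scalar Fourier transform (Corollary \ref{scalar}). Theorem \ref{fixed} gives the corresponding characterization for convex sets at one frequency, where the autocorrelation does matter. Theorem \ref{body} shows that a rigid body is determined by the flux density at one frequency wherever the point source is placed.

The plan of the paper is the following. Section \ref{sec:model} introduces the flux density and the two inverse problems. Section \ref{sec:uni} contains the uniqueness results and the counterexamples, first for sources and then for obstacles. Section \ref{sec:pr} treats stability and phase retrieval. We work in two dimensions, and the last section explains why this matters.

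\section{Elastic scattering problems}\label{sec:model}
For $x\in\C^2$ put $x^\perp:=(-x_2,x_1)^T$. The product $x\cdot y$ and the pairing $\langle\cdot,\cdot\rangle$ are bilinear. We write $\ggrad^\perp:=(-\pa_2,\pa_1)^T$ and $\ddiv^\perp u:=\pa_1u_2-\pa_2u_1$. The unit circle is $\Sp$, and $\Sp_0$ is any nonempty open arc of it. The Fourier transform is $\hat g(\xi):=\int e^{-i\xi\cdot y}g(y)\,dy$. Thus $\ov{\hat g}$ is the transform of $\tilde g:=\ov{g(-\,\cdot)}$. The letter $c$ denotes positive constants.

The Lam\'e constants satisfy $\mu>0$ and $\lambda+\mu>0$. For a frequency $\om>0$, the Navier equation is
\[
\Delta^*u+\om^2u=0,\qquad \Delta^*:=\mu\Delta+(\lambda+\mu)\ggrad\ddiv .
\]
The wave numbers, their ratio and the two polarizations are
\[
k_p:=\frac{\om}{\sqrt{\lambda+2\mu}},\quad k_s:=\frac{\om}{\sqrt\mu},\quad \ka:=\frac{k_s}{k_p}>1,\qquad e_p(d):=d,\quad e_s(d):=d^\perp .
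\]
The indices $m,n$ always run over $\{p,s\}$. We fix the position $z\in\R^2$ and the polarization $q\in\Sp$ of the point source, and we write $K_z:=K-z$ for $K\subset\R^2$.

\subsection{The energy flux density}
Let $\Phi$ be the radiating Green tensor, so that $(\Delta^*+\om^2)\Phi=-\delta\,\mathbb I$. It is symmetric and even. For a compactly supported vector distribution $T$, the field $w=\Phi*T$ satisfies
\begin{equation}\label{asym}
w(r\hx)=\sum_n\gamma_n\frac{e^{ik_nr}}{\sqrt r}\,w_n^\infty(\hx)\,e_n(\hx)+O(r^{-3/2}),\qquad
w_n^\infty(\hx):=e_n(\hx)\cdot\hat T(k_n\hx),
\end{equation}
where $\gamma_n:=k_n^2\om^{-2}e^{i\pi/4}(8\pi k_n)^{-1/2}$. By Rellich's lemma, $w$ vanishes in the unbounded component of $\R^2\setminus\supp T$ if both far field patterns $w^\infty_p,w^\infty_s$ vanish.

The traction $\mathbb T_{\hx}w$ has the expansion \eqref{asym} with $\gamma_n$ replaced by $i\om^2\gamma_n/k_n$. Since $e_p\cdot e_s=0$, we obtain
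\begin{equation}\label{flux}
\lim_{r\to\infty}\Big[-4\om r\,\Im\big(w\cdot\ov{\mathbb T_{\hx}w}\big)(r\hx)\Big]=\frac{1}{2\pi\om}\sum_nk_n^2|w_n^\infty(\hx)|^2 .
\end{equation}
The integral of the bracket over $\Sp$ is the outward energy flux of \cite{JL}. We call the sum on the right the \emph{flux density} of $w$. The weights in \cite[Theorem 2.1]{JL} differ from ours, as do the constants $\gamma_n$. Our uniqueness proofs work for any two positive weights whose ratio is independent of $\om$.

\subsection{Scattering by rigid bodies}
A \emph{rigid body} is a nonempty bounded open set $\Om$ with Lipschitz boundary and connected exterior $\R^2\setminus\ov\Om$. It may have several components. Let $f\in H^1(\Om)^2$ solve the Navier equation in $\Om$. We define $R_\Om f$ to be $-f$ in $\Om$, and to be the radiating solution with boundary values $-f$ in the exterior. Thus $R_\Om f$ is the scattered field of $f$. We use the following standard facts \cite{HH,McL}.
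\begin{itemize}
\item[(R1)] For every disk $B$ we have $\|R_\Om f\|_{H^1(B)}\le c\|f\|_{H^1(\Om)}$.
\item[(R2)] The field $R_\Om f$ is the single layer potential $\Phi*\varphi_\Om[f]$, whose density is the jump of its traction across $\pa\Om$. We have $\|\varphi_\Om[f]\|_{H^{-1/2}(\pa\Om)}\le c\|f\|_{H^1(\Om)}$. Since the single layer operator is symmetric, $\langle\varphi_\Om[f],g\rangle=\langle\varphi_\Om[g],f\rangle$.
\item[(R3)] If $f$ is smooth near $\ov\Om$, then $R_\Om f$ is continuous in $\R^2$.
\end{itemize}
For (R3), recall that Dirichlet data in $H^1(\pa\Om)$ give tractions in $L^2(\pa\Om)$ \cite[Theorem 4.24]{McL}, and that $\Phi$ has only a logarithmic singularity.

The plane waves are $u_m^{in}(x,d):=e_m(d)e^{ik_mx\cdot d}$. By \eqref{asym} and (R2), the far field patterns of $R_\Om u^{in}_m(\cdot,d)$ are
\begin{equation}\label{umn}
u^\infty_{\Om,mn}(\hx,d)=-\big\langle\varphi_\Om[u_m^{in}(\cdot,d)],\,u_n^{in}(\cdot,-\hx)\big\rangle=u^\infty_{\Om,nm}(-d,-\hx).
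\end{equation}
The second equality is the reciprocity relation. Plane waves and far field patterns extend holomorphically to the complex directions
\[
\Sp_\C:=\{(\cos\zeta,\sin\zeta)^T:\zeta\in\C\}=\{\theta\in\C^2:\theta\cdot\theta=1\}.
\]

Let $z\notin\ov\Om$ and $v^{in}:=\Phi(\cdot-z)q$. Denote by $v^\infty_{\Om,n}$ the far field patterns of the \emph{total} field $v^{in}+R_\Om v^{in}$. They do not both vanish identically, by Rellich's lemma and the singularity at $z$. Now send in a plane wave together with the point source of strength $\tau\in\C$. The radiating part of the resulting field has the flux density
\begin{align}
E_{\Om,m}(\hx,d,\tau)&:=\sum_nk_n^2\big|u^\infty_{\Om,mn}(\hx,d)+\tau v^\infty_{\Om,n}(\hx)\big|^2\notag\\
&=U_{\Om,m}(\hx,d)+2\Re\big(\bar\tau I_{\Om,m}(\hx,d)\big)+|\tau|^2V_\Om(\hx),\label{EOm}
\end{align}
where
\[
U_{\Om,m}:=\sum_nk_n^2|u^\infty_{\Om,mn}|^2,\qquad
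I_{\Om,m}:=\sum_nk_n^2u^\infty_{\Om,mn}\ov{v^\infty_{\Om,n}},\qquad
V_\Om:=\sum_nk_n^2|v^\infty_{\Om,n}|^2 .
\]

\medskip\noindent{\bf Flux-IP1}: {\em Find $\Om$ from $E_{\Om,m}$ at one frequency.}

\subsection{Scattering of sources}
A compactly supported force $F$, independent of $\om$, radiates the field $\Phi*F$. Its far field patterns are $u^\infty_{F,n}(\hx,\om)=e_n(\hx)\cdot\hat F(k_n\hx)$. We add the point source with one fixed strength $\tau\neq0$ and measure
\[
E_F(\hx,\om):=\sum_nk_n^2\big|u^\infty_{F,n}(\hx,\om)+\tau e^{-ik_n\hx\cdot z}\,q\cdot e_n(\hx)\big|^2 .
\]
Let $\W\subset(0,\infty)$ be a nonempty open interval.

\medskip\noindent{\bf Flux-IP2}: {\em Find $F$ from $E_F$ on $\Sp_0\times\W$.}\medskip

Replacing $F$ by $\tau^{-1}F(\cdot+z)$ reduces this problem to $z=0$ and $\tau=1$. We make this reduction in all proofs about sources. With $\xi=k_p\hx$ we then have $E_F(\hx,\om)=\cE_F(\xi)$, where
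\begin{gather*}
\cE_F:=\sum_n|\ell_n+a_{F,n}|^2,\qquad \ell_p(\xi):=q\cdot\xi,\qquad \ell_s(\xi):=\ka\,q\cdot\xi^\perp,\\
a_{F,p}(\xi):=\xi\cdot\hat F(\xi),\qquad a_{F,s}(\xi):=\ka\,\xi^\perp\cdot\hat F(\ka\xi).
\end{gather*}
The function $\cE_F$ is real analytic in $\R^2$. The inverse Fourier transforms of $a_{F,p}$ and $a_{F,s}$ are supported in $\supp F$ and $\ka\supp F$, respectively. For two sources put $G:=F_1-F_2$ and $M:=(F_1+F_2)/2$. Then
\begin{equation}\label{diff}
\cE_{F_1}-\cE_{F_2}=\mathcal LG+\mathcal B(M,G),
\end{equation}
where
\[
\mathcal LG:=2\Re\sum_n\ell_na_{G,n},\qquad \mathcal B(M,G):=2\Re\sum_n\ov{a_{M,n}}\,a_{G,n}.
\]

\section{Uniqueness}\label{sec:uni}
\subsection{Uniqueness for sources}
The term $\mathcal LG$ is the Fourier transform of a sum of four distributions. Even when their supports are disjoint, they can be overlapped by the inverse transform of $\mathcal B(M,G)$. This term is relatively small at high frequencies, but only away from the lines $\ell_n=0$, where one wave of the point source vanishes. The following lemma needs smallness in just one cone. Its multipliers are convolution powers, as in the construction of Ehrenpreis cutoffs \cite[Chapter 1]{Hor}.

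\begin{lemma}\label{indep}
Let $g_1,\dots,g_J$ be distributions in $\R^N$ with pairwise disjoint compact supports. Suppose that
\begin{equation}\label{cancel}
\Big|\sum_j\hat g_j(\xi)\Big|^2\le\frac12\sum_j|\hat g_j(\xi)|^2
\end{equation}
for all sufficiently large $\xi$ in a nonempty open cone $\Gamma$. Then $g_1=\dots=g_J=0$.
\end{lemma}
\begin{proof}
Choose $\eps>0$ such that the closed $\eps$-neighbourhoods of the supports are disjoint. Choose a unit vector $\eta$ and $r\in(0,1)$ such that $\{|\xi-\eta|<r\}\subset\Gamma$. Let $\chi\ge0$ be smooth, supported in $\{|x|\le\eps\}$, and of integral one. Then
\[
|\hat\chi(\xi)-1|\le\eps|\xi|,\qquad \varrho:=\sup_{|\xi|\ge r}|\hat\chi(\xi)|<1 .
\]
For $l\in\mathbb N$ define $\Lambda_l(\xi):=\hat\chi(\xi/l-\eta)^l$. This is the transform of a convolution of $l$ smooth functions supported in $\{|x|\le\eps/l\}$. Hence the $\Lambda_l\hat g_j$ are transforms of smooth functions with disjoint compact supports. With $P:=\sum_j|\hat g_j|^2$, Plancherel's theorem gives
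\[
\int_{\R^N}|\Lambda_l|^2\Big(P-\Big|\sum_j\hat g_j\Big|^2\Big)d\xi=0 .
\]
For large $l$ the bracket is at least $P/2$ in $B_l:=\{|\xi-l\eta|<lr\}$. It is at least $-JP$ everywhere. Since $P$ grows at most polynomially, there is $b\ge0$ such that
\[
\frac12\int_{B_l}|\Lambda_l|^2P\,d\xi\le J\varrho^{2l-2}\int_{\R^N}|\hat\chi(\xi/l-\eta)|^2P\,d\xi\le c\,l^{b}\varrho^{2l}.
\]
For large $l$ the ball $\{|\xi-l\eta|\le2\}$ lies in $B_l$, and on it $|\Lambda_l|\ge(1-2\eps/l)^l\ge e^{-4\eps}$. This ball contains the unit ball about $t\eta$ for $t\in[l,l+1]$. Therefore, for some $\gamma>0$ and all large real $t$,
\begin{equation}\label{decay}
\int_{|\xi|\le1}P(t\eta+\xi)\,d\xi\le c\,e^{-2\gamma t}.
\end{equation}

Let $\psi$ be a test function in the unit ball, and put $f(t):=\int\hat g_j(t\eta+\xi)\psi(\xi)\,d\xi$. Then $f$ is entire of exponential type and polynomially bounded on $\R$. Unless it vanishes identically, such a function satisfies
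\[
\int_\R\frac{\big|\log|f(t)|\big|}{1+t^2}\,dt<\infty ,
\]
see \cite[Chapter III.G]{Koo}. By \eqref{decay}, $|f(t)|\le ce^{-\gamma t}$ as $t\to+\infty$, so the integral diverges. Hence $f(0)=0$ for every $\psi$. Thus $\hat g_j$ vanishes in the unit ball, and $g_j=0$ by analyticity.
\end{proof}

\begin{theorem}\label{band}
Let $K\subset\R^2$ be open. The following statements are equivalent.
\begin{itemize}
\item[(i)] Any two sources $F_1,F_2\in L^1(\R^2)^2$ with compact supports in $K$ and with $E_{F_1}=E_{F_2}$ on $\Sp_0\times\W$ are equal.
\item[(ii)] $K_z\cap tK_z=\emptyset$ for $t=-1$, $t=\ka$ and $t=-\ka$.
\end{itemize}
If (ii) fails, there is a nonzero $F\in C_c^\infty(K)^2$ with $E_F=E_{-F}$ for all directions and frequencies.
\end{theorem}
\begin{proof}
Assume (ii) and $E_{F_1}=E_{F_2}$ on $\Sp_0\times\W$. By analyticity, both sides of \eqref{diff} vanish in $\R^2$. Define
\[
\hat g_1:=\ell_pa_{G,p},\qquad \hat g_2:=\ell_sa_{G,s},\qquad g_3:=\tilde g_1,\qquad g_4:=\tilde g_2 .
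\]
With $S:=\supp G$, these distributions are supported in $S$, $\ka S$, $-S$ and $-\ka S$. By (ii) these four sets are pairwise disjoint. In the nonempty open cone
\[
\Gamma:=\{\xi:\ |q\cdot\xi|>|\xi|/2,\ |q\cdot\xi^\perp|>|\xi|/2\}
\]
we have $|a_{M,p}|\le2|\ell_p||\hat M(\xi)|$ and $|a_{M,s}|\le2|\ell_s||\hat M(\ka\xi)|$. Hence, in $\Gamma$,
\[
\Big|\sum_{j=1}^4\hat g_j\Big|=|\mathcal LG|=|\mathcal B(M,G)|\le4|\hat M(\xi)|\,|\hat g_1|+4|\hat M(\ka\xi)|\,|\hat g_2| .
\]
By the Riemann--Lebesgue lemma, \eqref{cancel} holds for large $\xi\in\Gamma$. Lemma \ref{indep} gives $g_1=g_2=0$. Thus $\xi\cdot\hat G=\xi^\perp\cdot\hat G=0$, and $G=0$.

For the converse, take $\phi\in C_c^\infty(K)$ and $\psi\in C_c^\infty(\ka K)$, and define
\begin{equation}\label{pot}
F:=-i\ggrad\phi-i\ggrad^\perp[\psi(\ka\,\cdot)]\in C_c^\infty(K)^2 .
\end{equation}
Then $a_{F,p}=|\xi|^2\hat\phi$ and $a_{F,s}=|\xi|^2\hat\psi$, so that
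\[
\cE_F-\cE_{-F}=4|\xi|^2\,\Re(\ell_p\hat\phi+\ell_s\hat\psi).
\]
If $K\cap tK\neq\emptyset$, choose $0\neq\chi\in C_c^\infty(K\cap tK\setminus\{0\})$. For $t=-1$ choose it real and even. Set
\begin{equation}\label{examples}
(\hat\phi,\hat\psi):=
\begin{cases}
(i\hat\chi,\ 0),&t=-1,\\
(\ell_s\hat\chi,\ -\ell_p\hat\chi),&t=\ka,\\
(\ell_s\hat\chi,\ -\ell_p\ov{\hat\chi}),&t=-\ka .
\end{cases}
\end{equation}
In each case $\phi$ and $\psi$ have the required supports, $F\neq0$, and $\cE_F=\cE_{-F}$.
\end{proof}

The factors $\pm\ka$ come only from adding the two intensities, as the next result shows.

\begin{corollary}\label{scalar}
(a) Let $K\subset\R^N$ be open. The values of $|1+\hat f|$ on a nonempty open set determine all $f\in L^1(\R^N)$ with compact support in $K$ if and only if $K\cap(-K)=\emptyset$.

(b) If the two summands of $E_F$ are measured separately, Theorem \ref{band} holds with (ii) replaced by $K_z\cap(-K_z)=\emptyset$.
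\end{corollary}
\begin{proof}
(a) If $f_1$ and $f_2$ have the same data, then $g:=f_1-f_2$ satisfies $|\hat g+\ov{\hat g}|\le|\hat f_1+\hat f_2|\,|\hat g|$ in $\R^N$. Apply Lemma \ref{indep} to $g$ and $\tilde g$. Conversely, $\pm i\chi$ have the same data if $\chi$ is real and even.

(b) In the previous proof, apply the lemma to the pairs $g_1,g_3$ and $g_2,g_4$ separately. In the first example of \eqref{examples}, each summand is the same for $F$ and $-F$.
\end{proof}

At one frequency a source is not determined even by phased data, so we ask instead for its two far field patterns. We say that a function on $\Sp$ is \emph{carried} by a compact set $C$ if it equals $\hat T|_\Sp$ for a distribution $T$ supported in $C$. Polynomials are carried by $\{0\}$. If $g$ and $g'$ are carried by $C$ and $C'$, then $\bar g$ is carried by $-C$, and $gg'$ by $C+C'$. Part (a) of the next lemma is the well known principle behind far field splitting \cite{GHS,KS}.

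\begin{lemma}\label{split}
(a) A function carried by each of two compact sets that are strictly separated by a line is zero.

(b) Let $K$ be convex, $t>1$ and $K\cap tK=\emptyset$. For every nonempty compact $C\subset K$ there are $\nu\in\Sp$ and $0<\alpha\le\beta<t\alpha$ such that $\alpha\le\nu\cdot x\le\beta$ on $C$.
\end{lemma}
\begin{proof}
(a) Enclose the two sets in disjoint closed disks. The two distributions generate radiating solutions of $\Delta u+u=0$ outside the respective disks, with the same far field pattern. By Rellich's lemma they agree outside the union of the disks. Together they define an entire radiating solution, which is zero.

(b) The convex hull $C'$ of $C$ is disjoint from $tC'$. Choose $\nu$ with $\max_{C'}\nu\cdot x<\min_{tC'}\nu\cdot x$, and let $\alpha$ and $\beta$ be the minimum and maximum of $\nu\cdot x$ on $C'$. Then $\alpha\le\beta<t\alpha$, which forces $\alpha>0$.
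\end{proof}

\begin{theorem}\label{fixed}
Fix $\om>0$, let $K$ be open and convex, and put $t_0:=\min\{2,\ka\}$. The flux density $E_F(\cdot,\om)$ on $\Sp_0$ determines both $u^\infty_{F,p}$ and $u^\infty_{F,s}$, for all vector distributions $F$ with compact support in $K$, if and only if
\begin{equation}\label{thin}
K_z\cap t_0K_z=\emptyset .
\end{equation}
If \eqref{thin} fails, uniqueness already fails for smooth sources.
\end{theorem}
\begin{proof}
Assume \eqref{thin}, and let $F_1,F_2$ have the same flux density on $\Sp_0$, hence on $\Sp$. Let $C\subset K$ be a compact set containing both supports. Take $\nu,\alpha,\beta$ from Lemma \ref{split}(b) with $t=t_0$. The function
\[
g_n:=k_n^2\,(q\cdot e_n)(u^\infty_{F_1,n}-u^\infty_{F_2,n})
\]
is carried by $k_nC$. The equality of the data reads
\begin{equation}\label{peel}
g_s=-g_p-\ov{g_p}-\ov{g_s}-\sum_nk_n^2\big(|u^\infty_{F_1,n}|^2-|u^\infty_{F_2,n}|^2\big).
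\end{equation}
The left side has a carrier on which $\nu\cdot x\ge k_s\alpha$. The right side has a carrier on which
\[
\nu\cdot x\le\max\{k_p\beta,\ k_s(\beta-\alpha)\}<k_s\alpha .
\]
By Lemma \ref{split}(a), $g_s=0$. As $q\cdot e_s$ has only two zeros, $u^\infty_{F_1,s}=u^\infty_{F_2,s}$. All shear terms now drop out of \eqref{peel}. Since $k_p(\beta-\alpha)<k_p\alpha$, the same argument gives $g_p=0$, and so $u^\infty_{F_1,p}=u^\infty_{F_2,p}$.

If $K\cap\ka K\neq\emptyset$, use the second example of \eqref{examples}. Choose $\chi\ge0$ with support so small that $\hat\chi\ne0$ on $|\xi|=k_p$. Then $F$ and $-F$ have different far field patterns.

If $K\cap2K\neq\emptyset$, choose $y\ne0$ with $y,2y\in K$, and put $\zeta:=e^{-i\xi\cdot y}$. Let $\chi$ be a radial test function with small support and with $\hat\chi=k_p^{-2}$ on $|\xi|=k_p$. Define $F_\pm$ by \eqref{pot} with $\hat\phi_\pm:=\ell_p\hat\chi\,(\pm\zeta-\zeta^2)$ and $\psi=0$. On $|\xi|=k_p$ we have
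\[
\ell_p+a_{F_\pm,p}=\ell_p\,(1\pm\zeta-\zeta^2),\qquad |1\pm\zeta-\zeta^2|^2=1+4(\Im\zeta)^2 .
\]
So the flux densities agree, while the compressional far field patterns differ.
\end{proof}

We add three comments on these results.
\begin{itemize}
\item Let $K$ be a disk of radius $R$ whose centre is at distance $L$ from $z$. The conditions of Theorems \ref{band} and \ref{fixed} become, respectively,
\[
\frac LR\ge\frac{k_s+k_p}{k_s-k_p}\qquad\text{and}\qquad\frac LR\ge\max\Big\{3,\ \frac{k_s+k_p}{k_s-k_p}\Big\}.
\]
\item Theorem \ref{band} does not extend to all measures. For $z=0$ and $\tau=1$, the forces $(\pm\delta_y-\delta_{2y})q$ have the same flux density at all frequencies. Yet a small neighbourhood of $\{y,2y\}$ satisfies (ii) if $y\neq0$ and $\ka\ne2$.
\item In the first example of \eqref{examples}, $F$ and $-F$ give the same two moduli for every real strength, including zero. So the sign hypothesis of \cite[Theorem 3.3]{JL} cannot simply be omitted. Corollary \ref{scalar}(b) replaces it by a sharp support condition.
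\end{itemize}

\subsection{Uniqueness for obstacles}
The frequency is fixed in this subsection. For two rigid bodies $\Om_1,\Om_2$ we write $R_j:=R_{\Om_j}$, and $\cG$ denotes the unbounded component of $\R^2\setminus(\ov{\Om_1}\cup\ov{\Om_2})$. For a bounded open convex set $K$, let $\mathcal N(K)$ be the number of Dirichlet eigenvalues of $-\Delta^*$ in $K$ that do not exceed $\om^2$, counted with multiplicity. We first recall Schiffer's argument, in the form of Colton and Sleeman \cite{CS}.

\begin{lemma}\label{schiffer}
Let $\Om_1\ne\Om_2$ be rigid bodies with closures in $K$. The solutions $f$ of the Navier equation in $K$ for which $R_1f$ and $R_2f$ have the same far field patterns form a space of dimension at most $\mathcal N(K)$.
\end{lemma}
\begin{proof}
By Rellich's lemma and (R3), $R_1f=R_2f$ on $\ov\cG$. We may assume that $\cG$ is a proper subset of the connected set $\R^2\setminus\ov{\Om_2}$. Then $\pa\cG$ has a point outside $\ov{\Om_2}$, and this point lies on $\pa\Om_1$. The nearby points of $\Om_1$ show that the open set $D:=\R^2\setminus(\ov{\Om_2}\cup\ov\cG)$ is nonempty. Moreover $\ov D\subset K$ and $\pa D\subset\pa\Om_2\cup(\pa\Om_1\cap\ov\cG)$.

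The field $u:=f+R_2f$ is continuous and vanishes on $\pa D$, so $u\in H_0^1(D)^2$. It solves the Navier equation in $D$. Its extension by zero therefore lies in $H^1_0(K)^2$ and satisfies
\[
\int\big(\mu|\nabla u|^2+(\lambda+\mu)|\ddiv u|^2\big)dx=\om^2\int|u|^2dx .
\]
By the min-max principle it remains to show that $f\mapsto u|_D$ is injective. If $u|_D=0$, then $f+R_2f=0$ in the connected set $K\setminus\ov{\Om_2}$, and hence in $K$. Thus $\varphi_{\Om_2}[f]=0$, so $R_2f=0$ and $f=0$.
\end{proof}

If the point source is far enough away, finitely many measurements suffice.

\begin{theorem}\label{finite}
Let $K$ be bounded, open and convex, and assume \eqref{thin}. Fix $\tau\neq0$, $m\in\{p,s\}$ and distinct directions $d_0,\dots,d_{\mathcal N(K)}\in\Sp$. Among rigid bodies with closure in $K$, the body $\Om$ is uniquely determined by
\[
E_{\Om,m}(\hx,d_j,\tau),\qquad \hx\in\Sp_0,\quad j=0,\dots,\mathcal N(K).
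\]
\end{theorem}
\begin{proof}
Condition \eqref{thin} implies $z\notin K$. So the fields $f_j:=u_m^{in}(\cdot,d_j)+\tau v^{in}$ solve the Navier equation in $K$. They are linearly independent, because $v^{in}$ is singular at $z$ and the plane waves are independent. By (R2), the $j$th measurement is $E_F$ for the source $F=\varphi_\Om[f_j]$. By Theorem \ref{fixed} it determines the far field patterns of $R_\Om f_j$. Now apply Lemma \ref{schiffer}.
\end{proof}

Our next aim is to remove every condition on $z$. For general sources this is impossible however many strengths are used, since the second example of \eqref{examples} works for all $\tau\in\C$ at once. We must therefore use the boundary condition. We do so with complex plane waves, as in Ikehata's enclosure method \cite{Ike}. Let $h_\Om(\nu):=\sup_{x\in\Om}\nu\cdot x$. If $\theta\in\Sp_\C$ and $\Im\theta=-t\nu$ with $t>0$ and $\nu\in\Sp$, then $\Re\theta=\pm\sqrt{1+t^2}\,\nu^\perp$. Hence
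\begin{equation}\label{growth}
i\theta\cdot\nu=t,\qquad |e^{ik_n\theta\cdot x}|=e^{k_nt\,\nu\cdot x},\qquad
\lim_{t\to\infty}\frac1t\log\|u_n^{in}(\cdot,\theta)\|_{H^1(\Om)}=k_nh_\Om(\nu).
\end{equation}

\begin{lemma}\label{cgo}
Let $\theta_l\in\Sp_\C$ with $\Im\theta_l=-t_l\nu$ and $t_l\to\infty$. Suppose that the fields $g_l=\sum_n\alpha_{n,l}u_n^{in}(\cdot,\theta_l)$, $\alpha_{n,l}\in\C$, are bounded in $H^1(\Om)^2$. Then:
\begin{itemize}
\item[(a)] $g_l\to0$ weakly in $H^1(\Om)^2$;
\item[(b)] for each $\eps>0$, $g_l$ and $\nabla g_l$ tend to zero uniformly on $\{\nu\cdot x\le h_\Om(\nu)-\eps\}$;
\item[(c)] if $\|g_l\|_{H^1(\Om)}=1$, then $\liminf_l|\langle\varphi_\Om[g_l],\ov{g_l}\rangle|\ge\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{growth}, $(\nu\cdot\nabla-k_pt_l)(\nu\cdot\nabla-k_st_l)g_l=0$. Dividing by $t_l^2$ shows that $g_l\to0$ in the sense of distributions in $\Om$. Since the sequence is bounded, it converges weakly.

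(b) We have $\ddiv g_l=ik_p\alpha_{p,l}e^{ik_p\theta_l\cdot x}$ and $\ddiv^\perp g_l=ik_s\alpha_{s,l}e^{ik_s\theta_l\cdot x}$. These functions are bounded in $L^2(\Om)$, so $|\alpha_{n,l}|\le c\,e^{-k_nt_l(h_\Om(\nu)-\eps/2)}$. On the half plane this gives $|g_l|+|\nabla g_l|\le c\,(1+t_l^2)e^{-k_pt_l\eps/2}$.

(c) Put $w_l:=R_\Om g_l$. Let $\chi$ be a real test function that equals one near $\ov\Om$ and is supported in a disk $B$. Test the equation $(\Delta^*+\om^2)w_l=-\varphi_\Om[g_l]$ with $\chi^2\ov{w_l}$. Since $w_l=-g_l$ in $\Om$ and $\lambda+\mu>0$, we get
\[
-\Re\langle\varphi_\Om[g_l],\ov{g_l}\rangle\ge\mu\|\nabla g_l\|^2_{L^2(\Om)}-c\|w_l\|_{H^1(B)}\|w_l\|_{L^2(B)} .
\]
By (a) and (R1), $w_l\to0$ weakly in $H^1(B)^2$, hence strongly in $L^2(B)^2$. So the right side tends to $\mu$.
\end{proof}

\begin{theorem}\label{body}
Let $\Om_1,\Om_2$ be rigid bodies and let $z\notin\ov{\Om_1}\cup\ov{\Om_2}$. Assume one of the following.
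\begin{itemize}
\item[(i)] $\mathcal T$ consists of three distinct complex numbers of equal modulus.
\item[(ii)] $\mathcal T=\{\tau\}$ with $\tau\neq0$, and $\ov{\Om_1}\cup\ov{\Om_2}$ lies in a convex set $K$ with $K\cap2K=\emptyset$.
\end{itemize}
If
\[
E_{\Om_1,m}(\hx,d,\tau)=E_{\Om_2,m}(\hx,d,\tau),\qquad \hx,d\in\Sp_0,\quad\tau\in\mathcal T,\quad m=p,s,
\]
then $\Om_1=\Om_2$.
\end{theorem}
\begin{proof}
By analyticity the data agree for all $\hx,d\in\Sp$.

\emph{Step 1: the interference terms.} We claim that, for $m=p,s$,
\begin{equation}\label{reduced}
I_{\Om_1,m}=I_{\Om_2,m},\qquad U_{\Om_1,m}-U_{\Om_2,m}\ \text{ is independent of }d .
\end{equation}
By \eqref{EOm}, the second statement follows from the first. In case (i), subtracting the data gives $\Re\big(\ov{(\tau_j-\tau_1)}\,I_{\Om,m}\big)$ for $j=2,3$. These determine $I_{\Om,m}$, because three points of a circle are not collinear.

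In case (ii), fix $\hx$ and put $C:=\ov{\Om_1}\cup\ov{\Om_2}$. By \eqref{umn} and \eqref{asym}, the functions $d\mapsto u^\infty_{\Om_j,mn}(\hx,-d)=u^\infty_{\Om_j,nm}(d,-\hx)$ are carried by $k_mC$. Hence so is $d\mapsto(I_{\Om_1,m}-I_{\Om_2,m})(\hx,-d)$. By \eqref{EOm} and the equality of the data, this function is also carried by $k_m\big((C-C)\cup(-C)\big)$. Lemma \ref{split}(b) with $t=2$ separates the two carriers by a line, so the function is zero.

\emph{Step 2: the bodies have a common supporting half plane.} Let $\Om$ be either body. Fix $\nu,d_0\in\Sp$, and put
\[
\theta_t:=\sqrt{1+t^2}\,\nu^\perp-it\nu,\qquad b_\Om(\nu):=h_\Om(\nu)+h_\Om(-\nu)>0 .
\]
The holomorphic extension of $U_{\Om,s}$ to $\Sp_\C\times\Sp_\C$ is
\[
U_{\Om,s}(\theta',\theta)=\sum_nk_n^2\,u^\infty_{\Om,sn}(\theta',\theta)\,\ov{u^\infty_{\Om,sn}(\ov{\theta'},\ov\theta)} .
\]
By \eqref{umn},
\[
u^\infty_{\Om,sn}(\ov\theta,\theta)=\big\langle\varphi_\Om[u_s^{in}(\cdot,\theta)],\ \ov{u_n^{in}(\cdot,\theta)}\big\rangle .
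\]
We use this for $\theta=\theta_t$ and $\theta=\ov{\theta_t}$, which correspond to $\nu$ and $-\nu$ in \eqref{growth}. For $n=s$ and large $t$, (R2) and Lemma \ref{cgo}(c) show that its modulus lies between two positive multiples of $\|u_s^{in}(\cdot,\theta)\|^2_{H^1(\Om)}$. So the term $n=s$ of $U_{\Om,s}(\ov{\theta_t},\theta_t)$ grows with exponential rate exactly $2k_sb_\Om(\nu)$. By (R2), the term $n=p$ has rate at most $(k_s+k_p)b_\Om(\nu)$, and $U_{\Om,s}(\ov{\theta_t},d_0)$ has rate at most $k_sb_\Om(\nu)$. Therefore
\[
\lim_{t\to\infty}\frac1t\log\big|U_{\Om,s}(\ov{\theta_t},\theta_t)-U_{\Om,s}(\ov{\theta_t},d_0)\big|=2k_sb_\Om(\nu).
\]
By \eqref{reduced} and analytic continuation, the left side is the same for both bodies. Thus the continuous function $h_{\Om_1}-h_{\Om_2}$ is odd on $\Sp$, and so it has a zero. From now on $\nu$ is such a zero, and $h:=h_{\Om_1}(\nu)=h_{\Om_2}(\nu)$. Note that $\{\nu\cdot x>h\}\subset\cG$.

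\emph{Step 3: two families of waves with the same scattered fields.} For $\theta\in\Sp_\C$ and $j=1,2$ define
\[
f_j(\cdot,\theta):=\sum_nc_{j,n}(\theta)\,u_n^{in}(\cdot,\theta),\qquad c_{j,n}(\theta):=k_n^2\,\ov{v^\infty_{\Om_j,n}(-\ov\theta)} .
\]
The vector $(c_{j,p},c_{j,s})$ is holomorphic in $\theta$ and not identically zero. For real $\theta$, reciprocity shows that the far field patterns of $R_jf_j(\cdot,\theta)$ are
\[
\sum_nc_{j,n}(\theta)\,u^\infty_{\Om_j,nm}(\hx,\theta)=I_{\Om_j,m}(-\theta,-\hx),\qquad m=p,s.
\]
By \eqref{reduced} they do not depend on $j$, and this persists for complex $\theta$. Rellich's lemma and (R3) give
\begin{equation}\label{same}
R_1f_1(\cdot,\theta)=R_2f_2(\cdot,\theta)\quad\text{on }\ov\cG,\qquad\theta\in\Sp_\C .
\end{equation}

\emph{Step 4: the bodies touch the line $\nu\cdot x=h$ at a common point.} Suppose that the compact sets $P_j:=\pa\Om_j\cap\{\nu\cdot x=h\}$ are disjoint. Since $\pa\Om_1$ is Lipschitz, each point of $P_1$ has an open neighbourhood $Y$, disjoint from $\ov{\Om_2}$, such that $Y\setminus\ov{\Om_1}$ is connected. This set meets $\{\nu\cdot x>h\}$, so it lies in $\cG$. Hence $Y\cap\pa\Om_1\subset\ov\cG$. The same holds with the indices exchanged. By compactness there is $\eps>0$ such that
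\[
\Sigma_j:=\pa\Om_j\cap\{\nu\cdot x\ge h-2\eps\}\subset\ov\cG\setminus\ov{\Om_{3-j}},\qquad j=1,2 .
\]

Choose $t_l\to\infty$ with $f_1(\cdot,\theta_{t_l})\neq0$. Put $g_{j,l}:=\sigma_lf_j(\cdot,\theta_{t_l})$, where $\sigma_l>0$ is fixed by
\begin{equation}\label{norm}
\|g_{1,l}\|_{H^1(\Om_1)}+\|g_{2,l}\|_{H^1(\Om_2)}=1 .
\end{equation}
By Lemma \ref{cgo}(a) and (R2), $\varphi_{\Om_2}[g_{2,l}]\to0$ weakly. So $R_2g_{2,l}\to0$ in $C^1$ on compact subsets of $\R^2\setminus\ov{\Om_2}$. On $\Sigma_1$ we have $g_{1,l}=-R_1g_{1,l}=-R_2g_{2,l}$ by \eqref{same}. On $\{\nu\cdot x\le h-\eps\}$, Lemma \ref{cgo}(b) gives $g_{1,l}\to0$ in $C^1$. These two overlapping pieces cover $\pa\Om_1$, so $g_{1,l}\to0$ in $H^1(\pa\Om_1)^2$. Also $g_{1,l}\to0$ in $L^2(\Om_1)^2$ by Lemma \ref{cgo}(a). The coercivity of $-\Delta^*$ on $H_0^1(\Om_1)^2$ yields
\[
\|g_{1,l}\|_{H^1(\Om_1)}\le c\big(\|g_{1,l}\|_{H^{1/2}(\pa\Om_1)}+\|g_{1,l}\|_{L^2(\Om_1)}\big)\to0 .
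\]
By symmetry $\|g_{2,l}\|_{H^1(\Om_2)}\to0$ as well. This contradicts \eqref{norm}.

\emph{Step 5: conclusion.} Let $y\in P_1\cap P_2$. Then $y\in\ov\cG$. The two boundary conditions and \eqref{same} give $f_1(y,\theta)=f_2(y,\theta)$ for $\theta\in\Sp$. Since $\theta$ and $\theta^\perp$ are independent, $c_{1,n}=c_{2,n}$, that is, $f_1=f_2$. By \eqref{same}, the two bodies now have the same far field patterns for all incident fields $f_1(\cdot,\theta)$, $\theta\in\Sp$. All but finitely many of these fields are nonzero, and the nonzero ones are linearly independent. Lemma \ref{schiffer}, applied in a large disk, gives $\Om_1=\Om_2$.
\end{proof}

\begin{remark}
Evaluation at a common boundary point, as in Step 5, is the idea of the reference body arguments in \cite{JL,XZZ2,ZG}. There the point is supplied by the artificial body. Here Steps 2 and 4 produce it from the data.

The condition in (ii) does not involve $z$. It refers to the origin, where the plane waves have phase zero. Moving this phase origin to a point $o$ has the same effect on the data as replacing $\tau$ by $\tau e^{ik_md\cdot o}$. Hence, once the body is known to lie in some disk, a distant $o$ makes one measurement per plane wave sufficient.
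\end{remark}

\section{Stability and phase retrieval}\label{sec:pr}
We return to Flux-IP2 with $z=0$ and $\tau=1$. Throughout this section $C$ is a compact set such that $C$, $\ka C$, $-C$ and $-\ka C$ are pairwise disjoint. A small neighbourhood of $C$ then satisfies condition (ii) of Theorem \ref{band}.

\subsection{Stability}
The following estimate requires no smallness of the sources.

\begin{theorem}\label{stab}
Let $\sigma>2$, $A>0$ and $\rho_0\ge0$. There is $c>0$ such that
\[
\|F_1-F_2\|_{H^1}\le c\Big(\|\cE_{F_1}-\cE_{F_2}\|_{L^2(\rho_0<|\xi|<\rho)}+\rho^{2-\sigma}\Big)
\]
for all $\rho\in(\rho_0,\infty]$ and all sources $F_1,F_2$ supported in $C$ with $\|F_j\|_{H^\sigma(\R^2)}\le A$.
\end{theorem}
\begin{proof}
Let $G\in H^2(\R^2)^2$ be supported in $C$. The four terms of $\mathcal LG$ are orthogonal in $L^2$. Apply Poincar\'e's inequality to $\ddiv G$ in the direction $q$, to $\ddiv^\perp G$ in the direction $q^\perp$, and then to $G$. This gives
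\begin{equation}\label{coerc}
\|\mathcal LG\|_{L^2}^2=2\sum_n\|\ell_na_{G,n}\|_{L^2}^2\ge c\big(\|\ddiv G\|_{L^2}^2+\|\ddiv^\perp G\|_{L^2}^2\big)\ge c\|G\|_{H^1}^2 .
\end{equation}

Suppose that the estimate fails for $\rho=\infty$. By \eqref{diff} there are $G_l,M_l\in H^\sigma(\R^2)^2$ supported in $C$ such that
\[
\|G_l\|_{H^1}=1,\qquad\|M_l\|_{H^\sigma}\le A,\qquad\|\mathcal LG_l+\mathcal B(M_l,G_l)\|_{L^2(|\xi|>\rho_0)}\to0 .
\]
Along a subsequence, $M_l\to M$ strongly and $G_l\to G$ weakly in $H^1$. Then $a_{M_l,n}\to a_{M,n}$ in $L^2$. The functions $a_{G_l,n}$ are uniformly bounded and converge pointwise to $a_{G,n}$. By dominated convergence, $\mathcal B(M_l,G_l)\to\mathcal B(M,G)$ in $L^2(\R^2)$, and $\mathcal LG_l\to\mathcal LG$ in $L^2(|\xi|\le\rho_0)$. Hence $\mathcal LG_l$ converges in $L^2(\R^2)$. By \eqref{coerc}, $G_l\to G$ strongly, so $G\ne0$. But $\cE_{M+G/2}=\cE_{M-G/2}$ for $|\xi|>\rho_0$, which contradicts Theorem \ref{band}.

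For finite $\rho$, put $G=F_1-F_2$. By \eqref{diff}, $|\cE_{F_1}-\cE_{F_2}|\le c|\xi|^2(|\hat G(\xi)|+|\hat G(\ka\xi)|)$. The $L^2$ norm of this over $|\xi|>\rho$ is at most $c\rho^{2-\sigma}$.
\end{proof}

\subsection{Phase retrieval}
The constant in Theorem \ref{stab} is not explicit. For a strong point source and data at all frequencies there is an explicit method. Let $F\in H^2(\R^2)^2$ be supported in $C$, and define
\[
X=(X_p,X_s):=\big(-i\ddiv F,\ -i\ka^{-2}(\ddiv^\perp F)(\cdot/\ka)\big)\in L^2(C)\times L^2(\ka C).
\]
Then $\hat X_n=a_{F,n}$, so that $u^\infty_{F,n}(\hx,\om)=\hat X_n(k_p\hx)/k_n$. Put $Q(X):=\sum_nX_n*\tilde X_n$, and for $g\in L^2(\R^2)$ put
\[
\mathcal Pg(x):=\Big(i\,1_C(x)\int_{-\infty}^0(1_Cg)(x+tq)\,dt,\ \ -\frac i\ka\,1_{\ka C}(x)\int_{-\infty}^0(1_{\ka C}\,g)(x+tq^\perp)\,dt\Big).
\]

\noindent{\bf Phase Retrieval Scheme.}
{\em
\begin{itemize}
\item[(1)] From the measurements, compute an approximation $Z^\eps$ of the inverse Fourier transform $Z$ of $\cE_F-\ell_p^2-\ell_s^2$, with $\|Z^\eps-Z\|_{L^2}\le\eps$.
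\item[(2)] Starting from $X^{(0)}=0$, iterate $X^{(l+1)}:=\mathcal P\big(Z^\eps-Q(X^{(l)})\big)$.
\item[(3)] Take $\widehat{X^{(l)}_n}(k_p\hx)/k_n$, $n=p,s$, as the two phased far field patterns.
\end{itemize}}

\begin{theorem}\label{scheme}
Let $\delta:=\operatorname{diam}C>0$ and $r:=(8\ka\delta^2)^{-1}$. If $\|X\|_{L^2}\le r$ and $\delta\eps\le r$, then
\[
\|X^{(l)}-X\|_{L^2}\le2^{-l}\|X\|_{L^2}+2\delta\eps,\qquad l\ge0 .
\]
\end{theorem}
\begin{proof}
We have $Z-Q(X)=g_1+g_2+\tilde g_1+\tilde g_2$, where $g_1=-i\,q\cdot\nabla X_p$ and $g_2=i\ka\,q^\perp\cdot\nabla X_s$. The four terms are supported in $C$, $\ka C$, $-C$ and $-\ka C$. Hence $X=\mathcal P(Z-Q(X))$. The Cauchy--Schwarz inequality gives $\|\mathcal P\|\le\delta$. Young's inequality gives
\[
\|Q(X)-Q(X')\|\le\ka\delta\,(\|X\|+\|X'\|)\,\|X-X'\|,\qquad X'\in L^2(C)\times L^2(\ka C).
\]
So $\eta_l:=\|X^{(l)}-X\|$ satisfies $\eta_{l+1}\le\delta\eps+\ka\delta^2(2r+\eta_l)\eta_l$. By induction, $\eta_l\le2r$ and $\eta_{l+1}\le\delta\eps+\eta_l/2$ for all $l$. The estimate follows.
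\end{proof}

Since $F$ has been divided by $\tau$, the condition $\|X\|_{L^2}\le r$ holds for any given source once $|\tau|$ is large.

\section{Concluding remarks}
We have shown that the two kinds of elastic waves need not be separated before their intensity is measured. For sources, the price is an exact geometric condition involving the ratio of the wave speeds. For rigid bodies, the point source can be placed anywhere. Our results are theoretical, and the scheme of Section \ref{sec:pr} has not been tested numerically. We also do not know whether the condition $K\cap2K=\emptyset$ in Theorem \ref{body}(ii) is necessary.

The results for sources are special to the plane. In $\R^3$, let $F=q\times\ggrad\phi$ with a test function $\phi$. Its Fourier transform is orthogonal to both $\xi$ and $q$, so it does not interfere with the point source. Hence $F$ and $-F$ have the same flux density, wherever they are supported. In three dimensions more than one point source or polarization is therefore needed.

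\end{document}
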